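# Polynomial-Time Rates for Sparse Quantile Regression with Bounded Designs and Finite-Variance Errors: Matching Low-Degree and Statistical Query Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

With bounded, well-conditioned covariates and finite-variance errors, the LASSO estimates an $s$-sparse conditional mean at the near-oracle rate $r=\sqrt{s\log p/n}$, provided that $r\log n$ is small. This paper studies conditional quantiles in the same setting. The errors may be heteroscedastic, and their density is bounded below near zero. For errors with $\alpha\ge2$ bounded conditional moments, we construct a polynomial-time estimator, tuned with the model parameters, whose error has order

$$r\cdot\min\Big\{\Big(1\vee\frac{s^2\log p}{n}\Big)^{1/\alpha},\ \Big(\frac{n}{s\log p}\Big)^{1/(2\alpha+1)}\Big\}.$$

When the second factor is large, $p\ge s^3$, and the model constants lie in an explicit range, we prove matching lower bounds for low-degree polynomials and statistical query algorithms. The lower bounds hold with $\pm1$ covariates, identity covariance and smooth error densities. Without a computational restriction, the rate $r$ remains attainable. The results cover general tail conditions at least as strong as finite variance, and the gap persists for sub-Gaussian errors. They also extend to soft sparsity.

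Keywords: Computational lower bound, Heteroscedasticity, High-dimensional data, Quantile regression, Restricted nonlinearity

## 1 Introduction

Quantile regression (QR), due to Koenker and Bassett (1978), describes how covariates move each part of a conditional distribution, and it tolerates outlying responses. One would like these benefits to be free in high dimension. Whenever the design allows $L_1$-regularized least squares (LS-LASSO; Tibshirani (1996)) to reach the near-oracle rate, some tractable form of QR should reach it too. We show that this fails in two standard models of computation, and we find the size of the loss.

Consider the model

$$Y=X^T\beta^*+\epsilon,\qquad P(\epsilon\le0\mid X)=\tau,\qquad 0<\tau<1, \tag{1}$$

where $\beta^*\in\mathbb R^p$ has at most $s$ nonzero entries and the law of $\epsilon$ may depend on $X$.

Belloni and Chernozhukov (2011) proved the rate $r=\sqrt{s\log p/n}$ for $L_1$-regularized QR under a restricted nonlinearity condition, which LS-LASSO does not need. For general bounded designs, their result covers $s^2\log p\ll n$. Wang and He (2024) dispensed with that condition and also treated nonconvex penalties and soft sparsity. They require the error density to be bounded below on an interval $[-b_0,b_0]$ whose width depends on the distribution of $X$. For bounded isotropic designs this width can diverge. Related theory for smoothed and $L_0$-penalized QR is given by Tan et al. (2022) and Chen and Lee (2023).

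We ask how far the bounds of Wang and He (2024) extend when the interval is held fixed. We grant everything that makes LS-LASSO work: bounded covariates, a well-conditioned covariance matrix, and errors with $\alpha\ge2$ moments. With $\bar n=n/\log p$, the answer has three regimes.

| Sparsity | Rate attained in polynomial time | Case $\alpha=2$ |
|---|---|---|
| $s\le\bar n^{1/2}$ | $(s/\bar n)^{1/2}$ | $(s/\bar n)^{1/2}$ |
| $\bar n^{1/2}\le s\le\bar n^{(3\alpha+1)/(5\alpha+2)}$ | $(s/\bar n)^{1/2}(s^2/\bar n)^{1/\alpha}$ | $s^{3/2}/\bar n$ |
| $s\ge\bar n^{(3\alpha+1)/(5\alpha+2)}$ | $(s/\bar n)^{(2\alpha-1)/(4\alpha+2)}$ | $(s/\bar n)^{3/10}$ |

The contributions are as follows.

- When $r\log n$ is small, we attain these rates by solving $O(\log n)$ linear and convex quadratic programs. A variant that is not known to be efficient attains $r$ in all three regimes.
- When $p\ge s^3$, and for an explicit range of model constants, low-degree polynomials and statistical query algorithms cannot improve the order of these rates wherever it exceeds $r$.
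- One formula covers a general family of tail conditions. If $s^2\log p/n\to\infty$ and $r\to0$, the loss diverges for every fixed member of the family. There is no loss for bounded errors.
- Over an $L_1$-ball of radius $R$, a loss appears as soon as $R\to\infty$, provided that $R\sqrt{\log p/n}\to0$.

Earlier computational lower bounds for sparse regression use either a poorly conditioned design (Zhang et al. (2014), Kelner et al. (2024), Buhai et al. (2024)) or corrupted observations (Brennan and Bresler (2020), Liu and Novikov (2024)). Diakonikolas et al. (2025, 2026) treat dense regression with Gaussian covariates and contaminated responses. In our examples the covariance is the identity, every observation follows (1), and the errors can be sub-Gaussian. The quadratic scale $s^2/n$ is familiar from that literature. To our knowledge, the rates above and the resulting separation between means and quantiles are new.

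Section 2 introduces the estimator and the two computational models. Section 3 states the results, and Section 4 discusses their limits. All proofs are in the appendices.

**Notation.** We write $\|v\|_q$ for the $L_q$ norm, $v_S$ for the subvector indexed by $S$, and $v_-=(v_2,\dots,v_p)^T$. The largest absolute entry of a matrix is $\|\cdot\|_{\max}$, and $\mathrm I(\cdot)$ is the indicator function. Throughout, $p\ge n\ge3$, $s\ge1$ is a real number, $\lambda_0=\sqrt{\log p/n}$, and $r=\sqrt s\,\lambda_0\le1$.

## 2 Preliminaries

### 2.1 Background

We observe independent copies $(X_i,Y_i)$, $i=1,\dots,n$, from (1), with $x_{i1}=1$. *Hard sparsity* means $\|\beta^*\|_0\le s$, and *soft sparsity* means $\|\beta^*_-\|_1\le R$. Let $\rho_\tau(t)=t\{\tau-\mathrm I(t<0)\}$ and $Q_n(\beta)=n^{-1}\sum_i\rho_\tau(Y_i-X_i^T\beta)$.

The check loss grows linearly, so it reacts weakly to an estimation error concentrated on a few rows of the design. We therefore add a quadratic charge on large residuals. For $h\ge1$ and $w\in[0,1]^n$, put $\phi_h(t)=(|t|-h)_+$ and

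$$L(\beta;w,h)=Q_n(\beta)+\frac1{hn}\sum_{i=1}^n(1-w_i)\,\phi_h^2(Y_i-X_i^T\beta)+26\lambda_0\|\beta\|_1. \tag{2}$$

The new term introduces bias when the errors are asymmetric. The weights $w$ reduce this bias by exempting some observations from the charge.

Fix a final threshold $h_*$, an integer $J\ge0$ and a nonempty compact set $\mathcal W\subset[0,1]^n$. Let $h_j=2^{J-j}h_*$, and let $\beta^0$ minimize $L(\cdot\,;0,h_0)$. For $j=1,\dots,J$, compute

$$w^j\in\arg\min_{w\in\mathcal W}\sum_{i=1}^n(1-w_i)\,\phi_{h_j}^2(Y_i-X_i^T\beta^{j-1}),\qquad \beta^j\in\arg\min_\beta L(\beta;w^j,h_j). \tag{3}$$

The output is $\beta^J$.

The loss in (2) resembles the reversed Huber function that Owen (2007) used as a penalty. Alternating between trimming and fitting follows Bhatia et al. (2015). Constraining weights through a weighted second-moment matrix is an idea from robust estimation; see Balakrishnan et al. (2017).

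### 2.2 Two models of computation

Both models have a budget $\ell\ge1$, which plays the role of running time $p^{O(\ell)}$.

A statistic is *$\ell$-low-degree* if it is a polynomial of total degree at most $\ell\log p$ in the entries $x_{ij}$. Its coefficients may be arbitrary measurable functions of $(Y_1,\dots,Y_n)$. See Hopkins (2018) and Kunisky et al. (2019) for this framework.

An *$\ell$-query algorithm* is a possibly randomized procedure that adaptively chooses at most $p^\ell$ functions $q(x,y)\in[0,1]$. For each one, an oracle returns $Pq=E_Pq(X,Y)$ with an arbitrary error of size at most

$$\max\Big\{\frac1{n_\ell},\sqrt{\frac{Pq(1-Pq)}{n_\ell}}\Big\},\qquad n_\ell=\frac n{\ell\log p}. \tag{4}$$

This is the VSTAT oracle of Feldman et al. (2017), calibrated as in Wang et al. (2015). Up to constants, (4) is the simultaneous accuracy that Bernstein's inequality gives for $p^\ell$ fixed sample means.

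## 3 Main theory

### 3.1 Estimation error bounds

We rescale the response so that the interval in the density condition is $[-1,1]$. A *tail function* is a continuous map $\Psi:[0,\infty)\to[0,\infty)$ such that $\Psi(1)=1$ and $\Psi(t)/t^2$ is nondecreasing.

**Condition (C1).** The conditional density of $\epsilon$ satisfies $f(t\mid X)\ge m_0>0$ for $|t|\le1$.

**Condition (C2).** $\|X\|_\infty\le1$, and $\Sigma=E(XX^T)$ has smallest eigenvalue at least $m_1>0$.

**Condition (C3).** $E\{\Psi(|\epsilon|/\sigma)\mid X\}\le1$ for a tail function $\Psi$ and a constant $\sigma\ge1$.

Necessarily $m_0,m_1\le1$.

**Remark 1.** The choice $\Psi(t)=t^\alpha$ gives $\alpha\ge2$ moments, and $\Psi(t)=(e^{t^2}-1)/(e-1)$ gives sub-Gaussian errors. Suppose that $E(\epsilon\mid X)=0$ replaces the quantile restriction. Then symmetrization gives $\|n^{-1}\sum_iX_i\epsilon_i\|_\infty=O_P(\lambda_0)$ under (C2) and (C3). The restricted eigenvalue condition holds when $r\log n$ is small (Lemma A.1; see also Rudelson and Zhou (2013)). By the argument of Bickel et al. (2009), LS-LASSO therefore has error $O_P(r)$ for every $\Psi$.

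For quantiles, the rate is governed by the *inflation factor*

$$H(\ell)=\max\Big\{t\ge1:\ \Psi(t)\le\frac{sr^2}{\ell},\quad \sqrt t\,\Psi(t)\le\frac1r\Big\}, \tag{5}$$

with $H(\ell)=1$ if the set is empty. Write $H=H(1)$. The definition of a tail function implies

$$\Psi(at)\ge a^2\Psi(t)\qquad(a\ge1). \tag{6}$$

Hence $H/\sqrt\ell\le H(\ell)\le H$. Let $\bar H\ge H$ solve $\sqrt t\,\Psi(t)=1/r$.

We use the constants

$$A=\frac{10^5}{m_0m_1},\qquad\gamma=(8A)^{-2},\qquad B=\frac4\gamma,$$

which have not been optimized, and the norm

$$N(v)=\Big\{\frac1n\sum_{i=1}^n(X_i^Tv)^2+\frac{\|v\|_1^2}s\Big\}^{1/2}.$$

Call $w\in[0,1]^n$ *spread* if $n^{-1}\sum_iw_i(X_i^Tv)^2\le\gamma N(v)^2$ for all $v\in\mathbb R^p$.

We run (3) in two ways. In both, $J$ is the least nonnegative integer with $2^Jh_*\ge B\sigma\bar H$. The estimator $\widehat\beta$ uses $h_*=B\sigma H$ and the polytope

$$\mathcal W=\Big\{w\in[0,1]^n:\ \Big\|\frac1n\sum_{i=1}^n(w_i-\eta_*)X_iX_i^T\Big\|_{\max}\le\frac\gamma s\Big\},\qquad\eta_*=\frac1{\Psi(BH)}. \tag{7}$$

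It requires $O(\log n)$ linear and convex quadratic programs of size polynomial in $(n,p)$. The estimator $\widetilde\beta$ uses $h_*=B\sigma$ and takes $\mathcal W$ to be the set of all spread vectors. We make no claim about its running time.

**Theorem 1.** *Assume (C1)–(C3). There are constants $c_1,C_1>0$, depending only on $(m_0,m_1,\sigma)$, such that if $r\log n\le c_1$, each of the following holds with probability at least $1-6/p-r^{2/5}$.*

*(i) (Polynomial time) If $\|\beta^*_{S^c}\|_1\le Hs\lambda_0$ for some $S$ with $|S|\le s$, then*

$$\|\widehat\beta-\beta^*\|_2+N(\widehat\beta-\beta^*)\le C_1rH.$$

*(ii) (Unrestricted time) If $\|\beta^*_{S^c}\|_1\le s\lambda_0$ for some $S$ with $|S|\le s$, then*

$$\|\widetilde\beta-\beta^*\|_2+N(\widetilde\beta-\beta^*)\le C_1r.$$

**Remark 2.** Both parts apply under hard sparsity. When $H=\bar H$, we have $J=0$, so $\widehat\beta$ solves a single convex program. The constants do not depend on $\Psi$. If $|\epsilon|\le\sigma$, we may take $\Psi(t)=t^\alpha$ with $\alpha$ so large that $H\le2$. Bounded errors therefore permit the near-oracle rate in polynomial time.

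### 3.2 Computational lower bounds

**Theorem 2.** *Let $m_0\le\min(\tau,1-\tau)/8$, $m_1\le1$ and $\sigma\ge7$, and let $\Psi$ be any tail function. There are constants $c_2,C_2>0$, depending only on $\tau$, with the following property.*

*Suppose that $\ell\ge1$, $p\ge s^3$ and $H(\ell)\ge C_2$. Then there exist a distribution $P_0$ and a finite family $\{P_S\}$, all satisfying (1), (C1)–(C3) and hard sparsity, with $X\in\{-1,1\}^p$ and $\Sigma=I_p$. The slopes vanish under $P_0$. The coefficient vectors $\beta^S$ of the $P_S$ have a common Euclidean norm $\Delta$, and*

$$\Delta\ge c_2\,rH(\ell),\qquad\|\beta^S\|_1\le H(\ell)s\lambda_0.$$

*(i) (Low-degree tests) Let $\bar P$ be the uniform mixture of the $P_S^n$. Every $\ell$-low-degree statistic $T\in L^2(P_0^n)$ satisfies*

$$(E_{\bar P}T-E_0T)^2\le2p^{-1/8}\,\mathrm{Var}_0(T).$$

*(ii) (Low-degree estimators) Every estimator with $\ell$-low-degree coordinates has mean squared $L_2$ error at least $\Delta^2/4$ under $P_0$ or under some $P_S$.*

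*(iii) (Statistical queries) For every $\ell$-query algorithm, there are a $P_S$ and an oracle obeying (4) under which the $L_2$ error is at least $\Delta/2$ with probability at least $1-2p^{-1/4}$.*

An estimator with error below $\Delta/2$ would solve the testing problem in (i). For fixed $\ell$, the bounds match Theorem 1(i) up to constants. They also apply when $\ell$ grows. In particular, $H(\ell)=H$ for all $1\le\ell\le sr^2/\Psi(\bar H)$, so well inside the third regime even superpolynomial budgets do not improve the rate.

**Remark 3 (On the two constraints in (5)).** The construction can be summarized as follows, ignoring constants. A fraction $r^2$ of the rows carries most of the variance of $X^T\beta^S$, and on those rows $X^T\beta^S=\pm h$. On the other rows, $X^T\beta^S=\pm\delta$. With probability $\eta=1/\Psi(h)$, each of these other rows has an outlying response of size $h$ and of the *opposite* sign.

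If $\eta\delta=r^2h$, the outliers cancel the correlation between the covariates and the large responses. The correlation left among the small responses is below the noise level when $\delta\le\eta$. These two relations give $\sqrt h\,\Psi(h)\le1/r$.

Second moments are not cancelled. They stay below the noise level when $\Psi(h)\le sr^2$. Beyond that point the polytope (7) can exploit them, which explains the middle regime.

**Remark 4 (On the conditions of earlier work).** Lemma C.2 of Wang and He (2024) chooses $b_0$ so that the event $|X^Tv|\ge b_0\|v\|_2/2$ carries at most half of $E(X^Tv)^2$. In our examples this forces $b_0\ge2/r$. A density lower bound on so wide an interval is at most $r/4$, and their error bound then does not tend to zero. Thus Theorem 2 does not contradict their result.

It does show that no estimator in either computational model can keep the near-oracle rate with $b_0$ independent of the design. Smoothness does not help: all our error densities are mixtures of translates of one fixed infinitely differentiable density.

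### 3.3 Rates under hard and soft sparsity

Solving (5) gives the following.

**Corollary 1 (Hard sparsity).** *For $\Psi(t)=t^\alpha$ with $\alpha\ge2$, Theorems 1 and 2 hold, under their respective assumptions, with*

$$H(\ell)=\min\Big\{\Big(1\vee\frac{s^2\log p}{\ell n}\Big)^{1/\alpha},\ \Big(\frac n{s\log p}\Big)^{1/(2\alpha+1)}\Big\}.$$

*For sub-Gaussian errors, fixed $\ell$, and $s=\bar n^{a}$ with fixed $1/2<a<1$, the factor $H(\ell)$ has order $\sqrt{\log\bar n}$ as $\bar n\to\infty$.*

Under soft sparsity, the benchmark of Wang and He (2024) is $r_R=R^{1/2}(\log p/n)^{1/4}$. Define

$$H_R(\ell)=\max\{t\ge1:\ t^2\Psi(t)\le R^2/\ell,\ \ \Psi(t)\le1/r_R\},$$

again with value one if the set is empty. By (6), $H_R(\ell)\ge\ell^{-1/4}H_R(1)$.

**Corollary 2 (Soft sparsity).** *Assume (C1)–(C3), $\|\beta_-^*\|_1\le R$, $R\ge\lambda_0$ and $r_R\log n\le\min(c_1,1)$.*

*(i) A polynomial-time estimator has $L_2$ error at most $C_1r_R\sqrt{H_R(1)}$, and an unrestricted estimator has error at most $C_1r_R$. Each bound holds with probability at least $1-6/p-r_R^{2/5}$.*

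*(ii) If $(m_0,m_1,\sigma)$ are as in Theorem 2, $p\ge n^3$ and $H_R(\ell)\ge C_2$, then conclusions (i)–(iii) of Theorem 2 hold within this class with $\Delta\ge c_2r_R\sqrt{H_R(\ell)}$.*

For $\alpha$ moments, the polynomial-time rate is

$$\min\big\{r_R(1\vee R)^{1/(\alpha+2)},\ r_R^{1-1/(2\alpha)}\big\}.$$

## 4 Discussions

For a sparse conditional mean, moments beyond the second do not change the rate. For a sparse conditional quantile under the same design conditions, the near-oracle rate is still statistically attainable. However, once $s^2\log p$ exceeds $n$, every additional moment improves the polynomial-time rate, and the lower bounds move with it.

Theorem 2 is unconditional within its two models. For arbitrary polynomial-time algorithms it is evidence, not proof. We also do not show that $\widehat\beta$ itself can be implemented in either model. The hard family uses heteroscedastic errors and an unknown design distribution, so better rates may be possible without one of these features. Finally, our tuning uses $(s,m_0,m_1,\sigma,\Psi)$, and infinite-variance errors are not covered.

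## Appendix A Proof of the upper bounds

For $v\in\mathbb R^p$, write $u_i=X_i^Tv$ and

$$\|u\|_n^2=\frac1n\sum_iu_i^2,\qquad D(v)=\frac1n\sum_i\min(u_i^2,|u_i|).$$

Let $\psi_h(t)=\mathrm{sgn}(t)\phi_h(t)$, so that $(\phi_h^2)'=2\psi_h$.

For $h\ge\sigma$, put $\eta_h=1/\Psi(h/\sigma)$. On $\{|\epsilon|>h\}$, (6) gives $\epsilon^2\le h^2\eta_h\Psi(|\epsilon|/\sigma)$. Condition (C3) then yields

$$P(|\epsilon|>h\mid X)\le\eta_h,\qquad E(|\psi_h(\epsilon)|\mid X)\le h\eta_h,\qquad E(\psi_h^2(\epsilon)\mid X)\le h^2\eta_h. \tag{A.1}$$

We use the following case of Theorem 1.1 of Brugiapaglia et al. (2021). There are absolute constants $\delta_0,c,c'>0$ with this property. Let $Z_i$ be independent copies of $Z\in\mathbb R^p$ with $\|Z\|_\infty\le1$, and let $\mathcal T\subset\{v:\|v\|_1\le\sqrt s\}$. If $0<\delta<\delta_0$ and $n\ge c\,\delta^{-2}s\log(ep)\log^2(s/\delta)$, then with probability at least $1-2e^{-\delta^2n/s}$,

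$$\sup_{v\in\mathcal T}\Big|\frac1n\sum_i(Z_i^Tv)^2-E(Z^Tv)^2\Big|\le c'\delta\Big\{1+\sup_{v\in\mathcal T}E(Z^Tv)^2\Big\}.$$

**Lemma A.1.** *If $c_1$ is small enough, then with probability at least $1-4/p$, the vector $(\mathrm I(|\epsilon_i|>B\sigma))_{i\le n}$ is spread and*

$$\|v\|_2\le2m_1^{-1/2}\|u\|_n+\frac{\|v\|_1}{4\sqrt s}\quad\text{for all }v. \tag{A.2}$$

**Proof.** Take $\mathcal T=\{v:\|v\|_1\le\sqrt s,\ E(Z^Tv)^2\le1\}$ and a small constant $\delta$. The sample size condition follows from $r\log n\le c_1$. By homogeneity, with probability at least $1-2/p$,

$$\Big|\frac1n\sum_i(Z_i^Tv)^2-E(Z^Tv)^2\Big|\le\frac\gamma2\Big\{E(Z^Tv)^2+\frac{\|v\|_1^2}s\Big\}\quad\text{for all }v.$$

For $Z=X$, this gives $v^T\Sigma v\le2\|u\|_n^2+\gamma\|v\|_1^2/s$. Since $\gamma\le m_1/16$, (A.2) follows.

For $Z=X\,\mathrm I(|\epsilon|>B\sigma)$, (A.1) gives $E(Z^Tv)^2\le B^{-2}v^T\Sigma v\le2B^{-2}N(v)^2$. Hence

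$$\frac1n\sum_i(Z_i^Tv)^2\le(4B^{-2}+\gamma/2)N(v)^2\le\gamma N(v)^2.\qquad\square$$

**Lemma A.2.** *For each fixed $M>0$, with probability at least $1-p^{-2}$,*

$$Q_n(\beta^*+v)-Q_n(\beta^*)\ge\frac{m_0}2D(v)-10rM\quad\text{whenever }\|v\|_1\le\sqrt sM. \tag{A.3}$$

**Proof.** Condition on the design. The function $g_i(t)=\rho_\tau(\epsilon_i-t)-\rho_\tau(\epsilon_i)$ is 1-Lipschitz and vanishes at zero. By (C1),

$$Eg_i(t)=\int_0^t\{P(\epsilon_i\le y\mid X_i)-\tau\}\,dy\ge\frac{m_0}2\min(t^2,|t|).$$

Let $U$ be the supremum of $|n^{-1}\sum_i\{g_i(u_i)-Eg_i(u_i)\}|$ over $\|v\|_1\le\sqrt sM$. Symmetrization and contraction give

$$EU\le4\sqrt sM\sqrt{2\log(2p)/n}\le8rM.$$

Changing one error changes $U$ by at most $2\sqrt sM/n$. The bounded difference inequality gives $P(U>10rM)\le p^{-2}$. $\square$

The next lemma is deterministic. It uses the convex localization argument of van de Geer (2008).

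**Lemma A.3.** *Let $h\ge1$ and $M=Ahr$, and assume (A.2) and (A.3). Suppose that $w$ and $o=(\mathrm I(|\epsilon_i|>h))_{i\le n}$ are spread, and that $\|\beta^*_{S^c}\|_1\le hs\lambda_0$ for some $|S|\le s$. Suppose also that, for all $v$,*

$$G(v):=\frac2{hn}\sum_i(1-w_i)\psi_h(\epsilon_i)u_i\le\frac{m_0}4D(v)+rN(v)+hr^2. \tag{A.4}$$

*Then every minimizer $\beta$ of $L(\cdot\,;w,h)$ satisfies $N(\beta-\beta^*)\le Ahr$.*

**Proof.** Otherwise, convexity gives a $v$ with $N(v)=M$ and $L(\beta^*+v;w,h)\le L(\beta^*;w,h)$. Put $a=\|u\|_n$ and $b=\|v\|_1/\sqrt s$, so that $b\ge M-a$.

If $o_i=0$ and $|u_i|>4h$, then $\phi_h(\epsilon_i-u_i)\ge|u_i|/2$. Using convexity for the remaining indices, we obtain

$$\phi_h^2(\epsilon_i-u_i)-\phi_h^2(\epsilon_i)\ge-2\psi_h(\epsilon_i)u_i+\tfrac14(1-o_i)u_i^2\,\mathrm I(|u_i|>4h).$$

If $|u_i|\le4h$, then $\min(u_i^2,|u_i|)\ge u_i^2/(4h)$. By (A.3) and (A.4), the first two terms of (2) therefore increase by at least

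$$\frac{m_0}{16hn}\sum_i(1-w_i-o_i)u_i^2-11rM-hr^2\ \ge\ \frac{m_0}{16h}(a^2-2\gamma M^2)-11rM-hr^2.$$

Next,

$$\|\beta^*+v\|_1-\|\beta^*\|_1\ge\|v\|_1-2\sqrt s\|v\|_2-2hs\lambda_0.$$

By (A.2), the penalty increases by at least

$$26r\,(b/2-4m_1^{-1/2}a)-52hr^2\ \ge\ 13rM-130m_1^{-1/2}ra-52hr^2.$$

Completing the square gives

$$\frac{m_0}{16h}a^2-130m_1^{-1/2}ra\ge-\frac{67600\,hr^2}{m_0m_1}.$$

Adding the bounds and dividing by $rM=Ahr^2$, we find

$$0\ge2-\frac{m_0\gamma A}8-\frac{67653}{Am_0m_1}>0,$$

a contradiction. $\square$

**Proof of Theorem 1.** Since $\bar H^{5/2}\le1/r\le\sqrt n$, we have $J\le1+\frac15\log_2n$. With probability at least $1-5/p$, the conclusions of Lemma A.1 hold and (A.3) holds for each $M=Ah_jr$, $0\le j\le J$. Work on this event.

For either estimator, $h_j\ge h_*\ge B\sigma$. The conditions on $o$ and $\beta^*$ in Lemma A.3 therefore hold at every step. We prove by induction that

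$$N(\beta^j-\beta^*)\le Ah_jr. \tag{A.5}$$

*Step 1: the initial fit.* Let $h=h_0\ge B\sigma\bar H$ and $w=0$. By (6),

$$\eta_h\le B^{-2}r\sqrt{\bar H}\le B^{-2}r^{4/5}.$$

Let $e_i=\psi_h(\epsilon_i)-E\{\psi_h(\epsilon_i)\mid X_i\}$. By (A.1),

$$G(v)\le\frac{2\eta_h}n\sum_i|u_i|+\frac2h\Big\|\frac1n\sum_ie_iX_i\Big\|_\infty\|v\|_1. \tag{A.6}$$

For $0<\zeta\le1$, we have $|t|\le\zeta+\zeta^{-1}\min(t^2,|t|)$. Taking $\zeta=8\eta_h/m_0$ bounds the first term of (A.6) by

$$\frac{m_0}4D(v)+\frac{16\eta_h^2}{m_0}\le\frac{m_0}4D(v)+hr^2.$$

Symmetrization, the maximal inequality for Rademacher sums, and (A.1) give

$$E\Big\|\frac1n\sum_ie_iX_i\Big\|_\infty\le\frac{2\sqrt{2\log(2p)}}nE\Big(\sum_ie_i^2\Big)^{1/2}\le4\lambda_0h\sqrt{\eta_h}.$$

By Markov's inequality, the second term of (A.6) is at most $\lambda_0\|v\|_1\le rN(v)$ for all $v$, except with probability $8\sqrt{\eta_h}\le r^{2/5}$. Thus (A.4) holds, and Lemma A.3 gives (A.5) for $j=0$.

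*Step 2: the set of weights.* Suppose $J\ge1$. We show that every member of $\mathcal W$ is spread, and that some $w^*\in\mathcal W$ has $w_i^*=1$ whenever $|\epsilon_i|>h_*$. For $\widetilde\beta$, this follows from the definition and Lemma A.1.

For $\widehat\beta$, each $w$ in (7) satisfies

$$\frac1n\sum_iw_iu_i^2\le\eta_*\|u\|_n^2+\frac\gamma s\|v\|_1^2.$$

Since $\eta_*\le B^{-2}\le\gamma$, it is spread.

Because $J\ge1$, we have $H<\bar H$. Hence $\Psi(H)\ge sr^2$, and $\eta_*sr^2\le B^{-2}=\gamma^2/16$. Let $\pi_i=P(|\epsilon_i|>h_*\mid X_i)\le\eta_*$, and define

$$w_i^*=\mathrm I(|\epsilon_i|>h_*)+\frac{\eta_*-\pi_i}{1-\pi_i}\,\mathrm I(|\epsilon_i|\le h_*).$$

Then $E(w_i^*\mid X_i)=\eta_*$. Each entry of $(w_i^*-\eta_*)X_iX_i^T$ is centered, is bounded by one, and has variance at most $\eta_*$. Choose $c_1$ so that $r^2\le\gamma/8$. Bernstein's inequality gives

$$P(w^*\notin\mathcal W)\le2p^2\exp\Big(-\frac{\gamma^2\log p}{2\eta_*sr^2+\gamma r^2}\Big)\le2p^{-2}\le\frac1p.$$

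*Step 3: halving the threshold.* Assume (A.5) for $j-1$. Write $h=h_j$ and $u_i'=X_i^T(\beta^{j-1}-\beta^*)$, so that $\|u'\|_n\le2Ahr$. For $y\in\mathbb R^n$, put $|y|_w^2=n^{-1}\sum_i(1-w_i)y_i^2$.

The function $\phi_h$ is 1-Lipschitz, $w^j$ solves the first problem in (3), and $|\phi_h(\epsilon)|_{w^*}=0$. Therefore

$$|\phi_h(\epsilon)|_{w^j}\le|\phi_h(\epsilon-u')|_{w^j}+\|u'\|_n\le|\phi_h(\epsilon-u')|_{w^*}+\|u'\|_n\le2\|u'\|_n\le4Ahr.$$

Only indices with $o_i=1$ contribute to $G$, and $o$ is spread. By the Cauchy–Schwarz inequality,

$$G(v)\le\frac2h\cdot4Ahr\cdot\sqrt\gamma\,N(v)=rN(v).$$

Lemma A.3 gives (A.5) for $j$.

Taking $j=J$ and applying (A.2) proves both parts. The total failure probability is at most $6/p+r^{2/5}$. $\square$

## Appendix B Proof of the lower bounds

We use the hidden-direction method of Diakonikolas et al. (2017). Cancelling the conditional mean of the covariates given the response appears in Diakonikolas et al. (2019), where the cancellation comes from corrupted data. Here it must preserve the conditional quantile and the tail bound at every covariate value. The expansion conditional on $Y$ is as in Damian et al. (2024), and the overlap calculation is in the style of Ding et al. (2024).

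### B.1 The construction

We may assume that $s$ is an even integer. Indeed, rounding $s$ down to one changes each of $r$ and $H(\ell)$ by a factor of at most two, by (6). The bounds in (B.4) below leave room for this change.

Let $m=\min(\tau,1-\tau)/4$. Fix a density $g$ supported on $[-5,5]$ such that $\sqrt g$ is infinitely differentiable, $g=m$ on $[-3,3]$, and $\int_{-\infty}^0g=\tau$. Below, $C$ denotes constants depending only on $\tau$ and this choice of $g$.

Let $\kappa\le1/8$ be a positive constant, to be fixed in Lemma B.2. Put

$$z=\kappa r,\qquad h=\kappa^2H(\ell),\qquad V=\Psi(h).$$

Choose $C_2$ so large that $h\ge20$ and $V\ge\max(400,8/m)$. By (5) and (6),

$$V\le\kappa^2sz^2/\ell,\qquad hV^2z^2\le\kappa^2. \tag{B.1}$$

In particular $\sqrt s\,z\ge20$, so there are even integers

$$k_0\in[2\sqrt s\,zV,\ 4\sqrt s\,zV],\qquad k_1\in[\sqrt s/z,\ 2\sqrt s/z].$$

They satisfy $k_0\le\sqrt s/2$ and $\sqrt s<k_1\le s$. Define

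$$\mu=\frac{s-k_0^2}{k_1^2-k_0^2},\qquad\eta=\frac{\mu k_1}{(1-\mu)k_0},\qquad\delta=\frac{hk_0}{k_1}. \tag{B.2}$$

Since $3s/4\le\mu k_1^2\le s$, we have $\frac38\sqrt s\,z\le\mu k_1\le\sqrt s\,z$. Consequently,

$$\mu\le\min(z^2,\eta),\qquad\frac3{32V}\le\eta\le\frac1V,\qquad k_0\eta\le2\sqrt s\,z,\qquad\delta\le4hz^2V\le\frac1{16V}\le\eta. \tag{B.3}$$

For each $S\subset\{2,\dots,p\}$ of size $s$, define $P_S$ as follows.

*Covariates.* Let $W$ equal $\pm k_0$ with probability $(1-\mu)/2$ each, and $\pm k_1$ with probability $\mu/2$ each. Given $W$, draw $x_S$ uniformly from the sign vectors with sum $W$. Set $x_1=1$, and let the remaining coordinates be independent uniform signs.

*Response.* For $\varsigma=\pm1$, the conditional density of $Y$ given $X$ is

$$\begin{cases}g(y-\varsigma h),&W=\varsigma k_1,\\ (1-\eta)\,g(y-a_\varsigma)+\eta\,g(y+\varsigma h),&W=\varsigma k_0,\end{cases}$$

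where

$$a_{+}=\delta+\frac{(1-\tau)\eta}{(1-\eta)m},\qquad a_{-}=-\delta-\frac{\tau\eta}{(1-\eta)m}.$$

Note that $|a_\varsigma-\varsigma\delta|\le1/4$, $|a_\varsigma|\le1/2$, and $a_+-a_-\le4\eta/m$.

*Coefficients.* Let $\beta^S$ equal $h/k_1$ on $S$ and zero elsewhere. Then $X^T\beta^S=hW/k_1$, and

$$\Delta=\frac{h\sqrt s}{k_1}\ge\frac{\kappa^3}2rH(\ell),\qquad\|\beta^S\|_1\le\kappa^3H(\ell)s\lambda_0. \tag{B.4}$$

*Null distribution.* Put $\pi=\mu+(1-\mu)\eta\in[\eta,2\eta]$. Under every $P_S$, the marginal density of $Y$ is

$$f_0(y)=\frac{1-\pi}2\sum_\varsigma g(y-a_\varsigma)+\frac\pi2\sum_\varsigma g(y-\varsigma h).$$

Under $P_0$, let $x_2,\dots,x_p$ be independent uniform signs, and let $Y\sim f_0$ independently.

**Lemma B.1.** *The distributions $P_S$ and $P_0$ satisfy (1) and (C1)–(C3), with $\Sigma=I_p$. Their coefficient vectors are $\beta^S$ and an intercept-only vector, respectively.*

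**Proof.** Under $P_S$, the coordinates in $S$ are centered and exchangeable. By (B.2), $EW^2=s$, so they are uncorrelated. Hence $\Sigma=I_p$. This is also clear under $P_0$.

If $|W|=k_1$, the error has density $g$. If $W=k_0$, then

$$P(Y\le\delta\mid X)=\eta+(1-\eta)\{\tau+m(\delta-a_+)\}=\tau.$$

If $W=-k_0$, then

$$P(Y\le-\delta\mid X)=(1-\eta)\{\tau+m(-\delta-a_-)\}=\tau.$$

Under $P_0$, the density $f_0$ equals $(1-\pi)m$ on $[-5/2,5/2]$. Its $\tau$th quantile is

$$\frac{a_++a_-}2+\frac{\pi(\tau-1/2)}{(1-\pi)m}\in[-1/2,1/2].$$

In every case, the error density is at least $m/2\ge m_0$ on $[-1,1]$. Also, $|\epsilon|\le2h$ and $P(|\epsilon|>6\mid X)\le2\eta$. By (6),

$$E\{\Psi(|\epsilon|/\sigma)\mid X\}\le\Psi(6/\sigma)+2\eta\Psi(2h/\sigma)\le\frac{36+8\eta V}{\sigma^2}\le1.\qquad\square$$

### B.2 The likelihood ratio

For $T\subset\{2,\dots,p\}$, write $x^T_\circ=\prod_{j\in T}x_j$. These products are orthonormal under $P_0$. Because $P_S$ and $P_0$ have the same $Y$-marginal, Fourier expansion on the cube gives

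$$L_S:=\frac{dP_S}{dP_0}=\sum_{T\subset S}c_{|T|}(y)\,x_\circ^T,\qquad c_{|T|}(y)=E_{P_S}(x_\circ^T\mid Y=y). \tag{B.5}$$

By exchangeability, $c_t$ depends only on $t$. Put $\xi_t=Ec_t(Y)^2\in[0,1]$, so that $\xi_0=1$, and define

$$\Xi(x)=\sum_{t=1}^s\xi_t\,(ex/t)^t.$$

**Lemma B.2.** *If $\kappa$ is small enough, depending only on $\tau$, then*

$$n\,\Xi(x)\le\frac{x\log p}{160}\qquad\text{for }0\le x\le40\ell.$$

**Proof.** *First order.* We have $c_1(y)=E(W\mid Y=y)/s$. In $s\,c_1(y)f_0(y)$, the coefficient of $g(y-\varsigma h)$ is

$$\frac\varsigma2\{\mu k_1-(1-\mu)\eta k_0\},$$

which vanishes by (B.2). Writing $g_\pm=g(\cdot-a_\pm)$, we are left with

$$c_1f_0=\frac{(1-\pi)k_0}{2s}(g_+-g_-).$$

Since $f_0\ge(1-\pi)(g_++g_-)/2$,

$$\xi_1\le\frac{k_0^2}{2s^2}\int\frac{(g_+-g_-)^2}{g_++g_-}\le\frac{k_0^2}{s^2}\int(\sqrt{g_+}-\sqrt{g_-})^2\le\frac{Ck_0^2\eta^2}{s^2}\le\frac{Cz^2}s. \tag{B.6}$$

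The last two steps use $(\sqrt g)'\in L^2$, $a_+-a_-\le4\eta/m$, and (B.3).

*Higher orders.* For $T\subset S$ with $|T|=t$, let $K_t(k)=E(x_\circ^T\mid W=k)$. Then $\binom stK_t(k)$ is the coefficient of $\zeta^t$ in

$$\prod_{j\in S}(1+x_j\zeta)=(1-\zeta^2)^{(s-|k|)/2}\{1+\mathrm{sgn}(k)\zeta\}^{|k|}.$$

Let $b=\max(\sqrt{t/s},|k|/s)$. On the circle $|\zeta|=t/(sb)$, this polynomial has modulus at most $\exp(s|\zeta|^2/2+|k||\zeta|)\le e^{3t/2}$. Cauchy's estimate and $\binom st\ge(s/t)^t$ give

$$K_t(k)^2\le(e^3b^2)^t\le\{21\max(t/s,\ k^2/s^2)\}^t.$$

Let $\omega(y)=P(|W|=k_1\mid Y=y)$. The formula for $f_0$ gives $\omega\le\mu/\pi$. As $E\omega(Y)=\mu$, (B.3) yields

$$E\omega(Y)^2\le\mu^2/\eta\le\min(1,11z^4V).$$

Moreover, $|c_t|\le|K_t(k_0)|+\omega|K_t(k_1)|$. Using $k_0^2\le s$ and $k_1^2\le4s/z^2$, we obtain

$$\xi_t\le4\Big(\frac{21t}s\Big)^t+22z^4V\Big(\frac{84}{sz^2}\Big)^t. \tag{B.7}$$

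*Summation.* By (B.1), $x\le40\ell\le\ell/\kappa^2\le sz^2/400$. Insert (B.6) for $t=1$ and (B.7) for $t\ge2$:

$$\Xi(x)\le\frac{Cxz^2}s+4\sum_{t\ge2}\Big(\frac{21ex}s\Big)^t+22z^4V\sum_{t\ge2}\Big(\frac{42ex}{sz^2}\Big)^t\le C\Big(\frac{xz^2}s+\frac{x^2V}{s^2}\Big).$$

Here both geometric series have ratio below $1/2$. Now $nz^2/s=\kappa^2\log p$, and (B.1) gives $nV/s^2\le\kappa^4\log p/\ell$. Thus $n\Xi(x)\le2C\kappa^2x\log p$. The constant $C$ does not depend on $\kappa$, so a small $\kappa$ proves the lemma. $\square$

### B.3 Proof of Theorem 2

Lemma B.1 and (B.4) give the stated properties of the family. Let $S$ and $S'$ be independent and uniform. Since $p\ge s^3\ge400^3$, we have $2p^{-1/8}\le1/4$. For every fixed $S'$ and $j\ge1$,

$$P(|S\cap S'|\ge j)\le\binom sj\Big(\frac s{p-1}\Big)^j\le p^{-j/4}. \tag{B.8}$$

*Part (i).* Put $d=\ell\log p$. Let $\Lambda_S$ be the orthogonal projection, in $L^2(P_0^n)$, of $\prod_iL_S(X_i,Y_i)$ onto the $\ell$-low-degree statistics. Let $j=|S\cap S'|$. By (B.5), for any $0<\theta\le1$,

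$$\langle\Lambda_S,\Lambda_{S'}\rangle=\sum_{\substack{T_1,\dots,T_n\subset S\cap S'\\ \sum_i|T_i|\le d}}\ \prod_i\xi_{|T_i|}\le\theta^{-d}\Big\{1+\sum_{t=1}^j\binom jt\xi_t\theta^t\Big\}^n\le\theta^{-d}e^{n\Xi(j\theta)}.$$

If $j\le40\ell$, take $\theta=1$. Otherwise take $\theta=40\ell/j$, for which $\theta^{-d}\le e^{dj/(40\ell)}=p^{j/40}$. In both cases, Lemma B.2 gives

$$0\le\langle\Lambda_S,\Lambda_{S'}\rangle\le p^{j/8}.$$

The inner product equals one when $j=0$. By (B.8),

$$E\big[\langle\Lambda_S,\Lambda_{S'}\rangle\,\mathrm I(S\cap S'\ne\emptyset)\big]\le\sum_{j\ge1}p^{-j/8}\le2p^{-1/8}. \tag{B.9}$$

Since $E_0\Lambda_S=1$, it follows that $\|E_S\Lambda_S-1\|^2\le2p^{-1/8}$, where $E_S$ averages over $S$. Finally,

$$E_{\bar P}T-E_0T=\langle T-E_0T,\ E_S\Lambda_S-1\rangle,$$

and the Cauchy–Schwarz inequality proves (i).

*Part (ii).* Let $\check\beta$ have $\ell$-low-degree coordinates. If $E_0\|\check\beta_-\|_2^2\ge\Delta^2/4$, the conclusion holds under $P_0$. Otherwise, use $\langle\beta^S,\beta^{S'}\rangle\le\Delta^2\,\mathrm I(S\cap S'\neq\emptyset)$ and (B.9) to obtain

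$$E_SE_{P_S^n}\langle\check\beta,\beta^S\rangle=E_0\big\langle\check\beta_-,E_S(\beta_-^S\Lambda_S)\big\rangle\le\frac\Delta2\,(2p^{-1/8}\Delta^2)^{1/2}\le\frac{\Delta^2}4.$$

The average over $S$ of $E_{P_S^n}\|\check\beta-\beta^S\|_2^2$ is therefore at least $\Delta^2/2$.

*Part (iii).* Fix a query $q$. Let $\mathcal B$ be the collection of $S$ for which $P_0q$ is not a valid answer under $P_S$, and let $b=P(S\in\mathcal B)$. We claim that $b\le p^{-2\ell}$. We may assume $b>0$. Then $\mathrm{Var}_0(q)>0$, because $P_S\ll P_0$.

For $S\in\mathcal B$, the difference $d_S=P_Sq-P_0q$ exceeds (4) in absolute value. Hence

$$\mathrm{Var}_0(q)\le P_0q(1-P_0q)\le P_Sq(1-P_Sq)+|d_S|\le2n_\ell d_S^2.$$

Also, $d_S=\langle L_S-1,\,q-P_0q\rangle$ in $L^2(P_0)$. Multiply this identity by $\mathrm{sgn}(d_S)\mathrm I(S\in\mathcal B)$, average over $S$, and apply the Cauchy–Schwarz inequality. This gives

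$$\frac{b^2}{2n_\ell}\le E\big[\mathrm I(S,S'\in\mathcal B)\,\chi(|S\cap S'|)\big],\qquad\chi(j)=\sum_{t=1}^j\binom jt\xi_t.$$

For $j\le40\ell$, Lemma B.2 gives $\chi(j)\le\Xi(j)\le1/(4n_\ell)$. For all $j$, $\chi(j)\le2^j$. By (B.8),

$$\frac{b^2}{4n_\ell}\le\sum_{j>40\ell}2^jp^{-j/4}\le2p^{-5\ell}.$$

Since $sr^2\ge1$, we have $8n_\ell\le8s^2\le p$. Thus $b^2\le p^{1-5\ell}\le p^{-4\ell}$, which proves the claim.

Let the oracle answer $P_0q$ whenever this is valid, and $P_Sq$ otherwise. Fix the algorithm's random seed, and consider its run when every answer is $P_0q$. The queries and output of this run do not depend on $S$. By the claim and a union bound, the actual run agrees with it for all but a fraction $p^{-\ell}$ of the sets $S$.

If this output is within distance $\Delta/2$ of both $\beta^S$ and $\beta^{S'}$, then $S\cap S'\ne\emptyset$, because disjoint supports give distance $\sqrt2\Delta$. By (B.8), the output is that close to $\beta^S$ for at most a fraction $p^{-1/4}$ of the sets. Averaging over the seed proves (iii). $\square$

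## Appendix C Additional technical results

**Proof of Corollary 2.** Put $t=H_R(\ell)$ and $s=R/(t\lambda_0)$. The assumptions give $\lambda_0\le r_R\le1$. If $t=1$, then $s\ge1$ because $R\ge\lambda_0$. If $t>1$, then $t^4\le t^2\Psi(t)\le R^2$, so again $s\ge1$.

For this $s$, we have $r=r_R/\sqrt t$ and $sr^2=R^2/t^2$. The constraints in (5), at a point $t'$, become

$$t^2\Psi(t')\le R^2/\ell,\qquad\sqrt{t'/t}\,\Psi(t')\le1/r_R.$$

Their left sides are strictly increasing for $t'\ge1$. If $t>1$, both constraints hold at $t'=t$, and one is an equality. If $t=1$, one of them fails or is an equality at $t'=1$. In either case $H(\ell)=t$. Therefore

$$rH(\ell)=r_R\sqrt{H_R(\ell)},\qquad H(\ell)s\lambda_0=R.$$

Theorem 1(i), with $\ell=1$ and $S=\{1\}$, gives the first bound in (i). Theorem 1(ii), with $s=R/\lambda_0$ and $S=\{1\}$, gives the second. For (ii), $s=nr^2/\log p\le n$, so $p\ge s^3$. Theorem 2 applies, and the slopes of its family have $L_1$ norm at most $R$. $\square$

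## References

Balakrishnan, S., Du, S. S., Li, J., and Singh, A. (2017). Computationally efficient robust sparse estimation in high dimensions. *Conference on Learning Theory*.

Belloni, A. and Chernozhukov, V. (2011). $\ell_1$-penalized quantile regression in high-dimensional sparse models. *Annals of Statistics*, 39:82–130.

Bhatia, K., Jain, P., and Kar, P. (2015). Robust regression via hard thresholding. *Advances in Neural Information Processing Systems*.

Bickel, P. J., Ritov, Y., and Tsybakov, A. B. (2009). Simultaneous analysis of Lasso and Dantzig selector. *Annals of Statistics*, 37:1705–1732.

Brennan, M. and Bresler, G. (2020). Reducibility and statistical-computational gaps from secret leakage. arXiv:2005.08099.

Brugiapaglia, S., Dirksen, S., Jung, H. C., and Rauhut, H. (2021). Sparse recovery in bounded Riesz systems with applications to numerical methods for PDEs. *Applied and Computational Harmonic Analysis*, 53:231–269.

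Buhai, R.-D., Ding, J., and Tiegel, S. (2024). Computational-statistical gaps for improper learning in sparse linear regression. arXiv:2402.14103.

Chen, L.-Y. and Lee, S. (2023). Sparse quantile regression. *Journal of Econometrics*. arXiv:2006.11201.

Damian, A., Pillaud-Vivien, L., Lee, J. D., and Bruna, J. (2024). Computational-statistical gaps in Gaussian single-index models. *Conference on Learning Theory*.

Diakonikolas, I., Gao, C., Kane, D. M., Lafferty, J., and Pensia, A. (2025). Information-computation tradeoffs for noiseless linear regression with oblivious contamination. arXiv:2510.10665.

Diakonikolas, I., Gao, C., Kane, D. M., Pensia, A., and Xie, D. (2026). Robust regression with adaptive contamination in response: optimal rates and computational barriers. arXiv:2604.04228.

Diakonikolas, I., Kane, D. M., and Stewart, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *Symposium on Foundations of Computer Science*.

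Diakonikolas, I., Kong, W., and Stewart, A. (2019). Efficient algorithms and lower bounds for robust linear regression. *Symposium on Discrete Algorithms*.

Ding, Y., Kunisky, D., Wein, A. S., and Bandeira, A. S. (2024). Subexponential-time algorithms for sparse PCA. *Foundations of Computational Mathematics*, 24.

Feldman, V., Grigorescu, E., Reyzin, L., Vempala, S. S., and Xiao, Y. (2017). Statistical algorithms and a lower bound for detecting planted cliques. *Journal of the ACM*, 64(2).

Hopkins, S. B. (2018). *Statistical Inference and the Sum of Squares Method*. PhD thesis, Cornell University.

Kelner, J. A., Koehler, F., Meka, R., and Rohatgi, D. (2024). Lasso with latents: efficient estimation, covariate rescaling, and computational-statistical gaps. arXiv:2402.15409.

Koenker, R. and Bassett, G. (1978). Regression quantiles. *Econometrica*, 46:33–50.

Kunisky, D., Wein, A. S., and Bandeira, A. S. (2019). Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio. arXiv:1907.11636.

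Liu, C.-H. and Novikov, G. (2024). Robust sparse regression with non-isotropic designs. arXiv:2410.23937.

Owen, A. B. (2007). A robust hybrid of lasso and ridge regression. *Contemporary Mathematics*, 443.

Rudelson, M. and Zhou, S. (2013). Reconstruction from anisotropic random measurements. *IEEE Transactions on Information Theory*, 59:3434–3447.

Tan, K. M., Wang, L., and Zhou, W.-X. (2022). High-dimensional quantile regression: convolution smoothing and concave regularization. *Journal of the Royal Statistical Society, Series B*, 84:205–233.

Tibshirani, R. (1996). Regression shrinkage and selection via the lasso. *Journal of the Royal Statistical Society, Series B*, 58:267–288.

van de Geer, S. A. (2008). High-dimensional generalized linear models and the lasso. *Annals of Statistics*, 36:614–645.

Wang, L. and He, X. (2024). Analysis of global and local optima of regularized quantile regression in high dimensions: a subgradient approach. *Econometric Theory*, 40. (Numbering follows the manuscript version.)

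Wang, Z., Gu, Q., and Liu, H. (2015). Sharp computational-statistical phase transitions via oracle computational model. arXiv:1512.08861.

Zhang, Y., Wainwright, M. J., and Jordan, M. I. (2014). Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. arXiv:1402.1918.
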